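# On the number of product distributions needed to attain the minimax-converse

Claude

*Autonomous unpublished manuscript*

### Abstract

*For a discrete memoryless channel (DMC), a saddle point of the minimax-converse can be specified by polynomially many type weights. We show that there may be no comparably short description by product distributions. We consider DMCs that are symmetric in Gallager's sense, at a fixed rate strictly between $R_\infty$ and capacity. We assume a nondegeneracy condition, which holds for every such binary-input channel except the binary symmetric channel. The output distribution is restricted to mixtures of $e^{\kappa n}$ products, whose factors may depend on the position. We find the exact threshold $\kappa^*>0$ above which these mixtures attain the minimax-converse within a factor $1+o(1)$, and below which they lose at least a constant factor. For nonlattice channels $\kappa^*$ is a rate-distortion function with unbiased reconstruction, and otherwise it is an entropy. For singular channels the loss below the threshold is a power of the blocklength.*

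## I. Introduction

Elkayam and Feder [1] studied the fixed-rate form of the **minimax-converse** of Polyanskiy, Poor and Verdú [2]. Let $\beta_a(P,Q)$ be the smallest $Q$-probability of acceptance among randomized tests that accept with $P$-probability at least $a$. Every code with $M=e^{nR}$ words for $n$ uses of a DMC $W$ has average error probability at least
$$\epsilon^*=\min_{Q_X}\max_{Q_Y}\beta_{1-1/M}(Q_X\times Q_Y,\;Q_XW^n).\tag{1}$$
It is shown in [1] that (1) has a saddle point, and that both distributions may be taken uniform on type classes. Related results appear in [3] and [4], and [5] writes (1) as one linear program of size polynomial in $n$.

In most applications $Q_Y$ is given a simpler form. It is a product distribution or, as in [6] and [7], a mixture of polynomially many products. We ask how far the description of the saddle point can be simplified in this direction. Say that a nonnegative measure has **rank** at most $K$ if it is a nonnegative combination of $K$ product distributions $p_1\times\dots\times p_n$. The factors need not be equal, so every measure has finite rank. Let
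$$\epsilon_K=\sup_{\operatorname{rank}Q_Y\le K}\ \min_{Q_X}\beta_{1-1/M}(Q_X\times Q_Y,\;Q_XW^n).\tag{2}$$

The closest earlier work shows that a single product can be insufficient. Polyanskiy [3] found a non-product optimizer for the binary erasure channel (BEC). Altuğ and Wagner [8] determined the order of the sphere-packing prefactor for symmetric channels, using a non-product output distribution in the singular case. Constant terms in related bounds were computed by Moulin [9] and Honda [10]. Our asymptotic evaluation of $\epsilon^*$ uses the same kind of tilting and local limit argument, and we claim no novelty for that step.

Our contribution is the exact exponent of the rank needed for $\epsilon_K/\epsilon^*\to1$, on nondegenerate symmetric channels at fixed rates. We know of no earlier exponential lower bound on this rank. For example, take the BEC with erasure probability $0.2$, at half a bit per channel use. For every fixed $\eta\in(0,1)$, the best mixture of $2^{(1-\eta)n}$ products loses a factor of order $n$, just as the best single product does.

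The remaining sections are as follows:

- Section II gives a general lemma on mixtures of products.
- Section III states the main theorem and reduces (1) and (2) to a single functional.
- Section IV outlines the lower bound on the rank, and Section V proves it.
- Section VI constructs matching mixtures. In the nonlattice case it uses Wyner's soft-covering argument [11].

Logarithms are natural, and $\varphi_v$ is the $N(0,v)$ density. The positive constants $c,C$ do not depend on $n$ and may change between occurrences.

## II. General mixtures of product distributions

Let $S$ be a strictly positive distribution on a finite set $\mathcal B$. The **profile** $\mu_p$ of a product $p=p_1\times\dots\times p_n$ is the empirical distribution of its factors. It is a probability measure on the simplex $\mathcal P(\mathcal B)$. Let $\mathcal M_\kappa$ be the set of probability measures $\mu$ on this simplex with
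$$\int q\,d\mu(q)=S,\qquad \int D(q\|S)\,d\mu(q)\le\kappa .$$
If $q\sim\mu\in\mathcal M_\kappa$ and $B$ is drawn from $q$, then $B\sim S$ and $I(q;B)\le\kappa$.

**Definition 1.** A product $p$ is **$\kappa$-good** if
$$\Big\|\frac1n\sum_ip_i-S\Big\|_\infty\le n^{-1/4}\quad\text{and}\quad\frac1n\sum_iD(p_i\|S)\le\kappa+n^{-1/4}.$$

**Lemma 1.**

1. *Let $\nu$ have total mass $w$ and be a nonnegative combination of at most $e^{\kappa n}$ products. Let $\nu''$ be the sum of its components that are not $\kappa$-good. There is a set $N\subseteq\mathcal B^n$ with*
$$S^n(N)\le Ce^{-c\sqrt n},\qquad \nu''(N^c)\le Cw/\sqrt n,$$
*where $c,C$ depend only on $S$.*
2. *If $\kappa_n\to\kappa$, every weak limit point, as $n\to\infty$, of profiles of $\kappa_n$-good products lies in $\mathcal M_\kappa$.*
3. *Let $e$ be a function on $\mathcal B$, and let $\kappa<H(e(B))$ with $B\sim S$. There is $c>0$ such that, for large $n$, every $\kappa$-good product has letters $b,b'$ with $e(b)\ne e(b')$ and $\sum_ip_i(b)p_i(b')\ge cn$.*

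The proof is in Appendix A.

We also use Lindeberg's central limit theorem (CLT) in its uniform form. Consider $n^{-1/2}$ times a sum of at most $n$ independent, uniformly bounded vectors. Its law is within $o(1)$, in the bounded Lipschitz metric, of the Gaussian law with the same mean and covariance. This holds uniformly over all such sums.

## III. Analysis of the minimax-converse for symmetric channels

### A. General definitions

Let $W$ be symmetric in Gallager's sense [12, §4.5], with no zero column. Thus the outputs split into classes $\mathcal Y_b$, $b\in\mathcal B$. In the submatrix of each class, the rows are permutations of one another, and so are the columns.

Put $\pi(b)=W(\mathcal Y_b|x)$, and $P_Y(y)=\pi(b)/|\mathcal Y_b|$ for $y\in\mathcal Y_b$. Let $\Lambda_b$ be the value of $W(y|x)/P_Y(y)$ at a uniformly chosen entry of submatrix $b$.

For $\rho>0$ put
$$\alpha=\frac1{1+\rho},\qquad s=1-\alpha,\qquad c_b=\mathbb E\Lambda_b^\alpha,\qquad E_0(\rho)=-\log\sum_b\pi(b)c_b^{1+\rho}.$$
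Here $E_0$ is Gallager's function. We fix $\rho$ and take $R=E_0'(\rho)$. This covers every rate strictly between capacity and the rate $R_\infty$ below which the sphere-packing exponent is infinite [12, Ch. 5]. That exponent is $E_{sp}=E_0(\rho)-\rho R$.

Define a pair $(B,J)$ as follows. The class $B$ has distribution
$$S(b)=e^{E_0(\rho)}\pi(b)c_b^{1+\rho}.$$
Given $B=b$, draw $\Lambda$ from the law of $\Lambda_b$ reweighted by $\Lambda_b^\alpha/c_b$, and set $J=\log(\Lambda^\alpha/c_b)-R$. Differentiating $E_0$ shows that $\mathbb EJ=0$. Let
$$f(b)=\mathbb E[J|B=b],\qquad \sigma^2=\mathbb Ef(B)^2,\qquad v=\mathbb E\operatorname{Var}(J|B),\qquad \Delta=\frac v{1+\rho}.$$

**Definition 2.** The channel is **singular** if $v=0$. It is **lattice** if $v>0$ and there are $\ell>0$ and offsets $d(b)$ with $J\in d(B)+\ell\mathbb Z$. We then take the largest such $\ell$. Otherwise the channel is **nonlattice**. Set
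$$\kappa^*=\begin{cases}H(f(B))&\text{singular},\\[2pt] H\big(f(B),\,d(B)\bmod\ell\big)&\text{lattice},\\[2pt] \inf\big\{I(B;U):\ \mathbb E[U|B]=f(B),\ \mathbb E(U-f(B))^2\le\Delta\big\}&\text{nonlattice},\end{cases}\tag{3}$$
where $U$ ranges over real random variables jointly distributed with $B$.

### B. The rank of near-optimal output distributions

**Theorem 1.** *Let $W$ be symmetric, let $\rho>0$ and $M=e^{nE_0'(\rho)}$, and assume $\sigma>0$. Then $\kappa^*>0$. In (a)–(c) let $K=\lfloor e^{\kappa n}\rfloor$ with $\kappa\ge0$ fixed.*

*(a) If $\kappa<\kappa^*$, then $\limsup_n\epsilon_K/\epsilon^*<1$.*

*(b) If $\kappa>\kappa^*$, then $\epsilon_K/\epsilon^*\to1$.*

*(c) If $W$ is singular and $\kappa<\kappa^*$, then $\epsilon_K/\epsilon^*=\Theta(n^{-\rho/2})$.*

*(d) If $W$ is nonlattice and $\log K=o(n)$, then*
$$\frac{\epsilon_K}{\epsilon^*}\to\frac{\sqrt{1+(1+\rho)\sigma^2/v}}{(1+\sigma^2/v)^{(1+\rho)/2}}<1,$$
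*and one i.i.d. distribution attains this limit.*

In particular, the output distribution of every exact saddle point has rank at least $e^{n(\kappa^*-o(1))}$.

*Proof that $\kappa^*>0$.* In the first two cases of (3), $\kappa^*\ge H(f(B))>0$. In the third, let $r=\max f-\min f$. For any admissible $U$, the Cauchy–Schwarz and Pinsker inequalities give
$$\sigma^4=\big(\mathbb E[U\,\mathbb E[f(B)|U]]\big)^2\le(\sigma^2+\Delta)\,\frac{r^2}2\,I(B;U).\qquad\blacksquare$$

Parts (a)–(d) are proved in Sections V and VI.

*Remark 1.* With binary input, class $b$ is a binary symmetric channel (BSC) with some crossover probability $r_b\le1/2$, and $f(b)$ is a strictly decreasing function of $r_b$. Hence $\sigma>0$ at every rate considered, unless $W$ is a BSC up to splitting of output letters. For the BSC the uniform output distribution is exactly optimal [3]. Every other symmetric binary-input channel needs exponential rank.

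*Remark 2.* The BEC with erasure probability $\delta$ is singular. Its unerased class has probability
$$\frac{(1-\delta)2^{-\rho}}{\delta+(1-\delta)2^{-\rho}}=\frac R{\log2}$$
under $S$, so $\kappa^*$ is the binary entropy of $R/\log2$. The example in the introduction is $\delta=0.2$, $\rho=2$.

### C. Reduction to class sequences

We use the variational formula of [1, Lemma 1 and §III]:
$$\beta_{1-1/M}(Q_X\times Q_Y,Q_XW^n)=\max_{\lambda\ge0}\gamma(Q_X,\lambda Q_Y),$$
$$\gamma(Q_X,z)=\sum_{\mathbf x,\mathbf y}Q_X(\mathbf x)\min\big(W^n(\mathbf y|\mathbf x),z_{\mathbf y}\big)-\frac1M\sum_{\mathbf y}z_{\mathbf y}.$$
From now on $(B_i,J_i)$, $i\le n$, are independent copies of $(B,J)$, and
$$T=\sum_iJ_i,\qquad Z=n^{-1/2}\sum_if(B_i).$$
For a function $h=h(B^n)\ge0$, define
$$\Gamma(h)=\mathbb E\big[\min(e^{\rho T},he^{-T})-h\big].\tag{4}$$
The rank of $h$ means the rank of the measure $hS^n$.

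**Lemma 2.** *We have $\epsilon^*=e^{-nE_{sp}}\sup_h\Gamma(h)$ and $\epsilon_K=e^{-nE_{sp}}\sup_{\operatorname{rank}h\le K}\Gamma(h)$.*

*Proof.* Call the set of outputs with a given class sequence $\mathbf b$ a cell. For uniform $Q_X$, column symmetry shows that the contribution of $\mathbf y$ to $\gamma$ is a concave function of $z_{\mathbf y}$, and that this function is the same throughout a cell. Averaging $z$ over each cell therefore cannot decrease $\gamma$. If $z$ is constant on cells, row symmetry makes $\gamma$ independent of $Q_X$.

Averaging maps products to products, and every product on $\mathcal B^n$ lifts to a product that is constant on cells. So (1) and (2) both reduce to a supremum over $z_{\mathbf y}=P_Y^n(\mathbf y)\zeta(\mathbf b)$. In (2) the measure $\zeta\pi^n$ is required to have rank at most $K$.

Write $\zeta=h\,(M\prod_ic_{b_i})^{1+\rho}$, so that $\zeta\pi^n=Me^{-nE_{sp}}hS^n$. With independent factors $\Lambda_{b_i}$, the contribution of a cell is
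$$\pi^n(\mathbf b)\Big(\mathbb E\min\Big(\prod_i\Lambda_{b_i},\zeta\Big)-\frac\zeta M\Big).$$
Change to the reweighted law. Its density is $Me^T$, and the product of the $\Lambda$'s becomes $(Me^T\prod_ic_{b_i})^{1+\rho}$. The contribution becomes
$$e^{-nE_{sp}}S^n(\mathbf b)\,\mathbb E\big[\min(e^{\rho T},he^{-T})-h\,\big|\,B^n=\mathbf b\big].$$
Summing over $\mathbf b$ gives (4). ∎

*Remark 3.* The upper bound on $\epsilon_K$ used only the uniform input. Theorem 1 is therefore unchanged if $Q_Y$ in (2) may depend on $Q_X$.

### D. The nonsingular case for large $n$

Assume $v>0$. Put $a_n=n^{-(1+\rho)/2}$ and write $h=a_ng$. In the lattice case let $L=\sum_id(B_i)+\frac12\log n$. Define
$$F(g)=\begin{cases}\varphi_v(Z)\,g^s/s&\text{nonlattice},\\[2pt] \varphi_v(Z)\,\ell\sum_{x\in L+\ell\mathbb Z}\min(e^{\rho x},ge^{-x})&\text{lattice},\end{cases}\qquad G(g)=\mathbb E[F(g)-g].$$
In both cases $F$ is concave and increasing in $g$, and it lies between two constant multiples of $\varphi_v(Z)g^s$. In particular,
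$$|F(g)-F(g')|\le C|g-g'|^s.\tag{5}$$

**Lemma 3.** *There is a sequence $\eta_n\to0$ such that, for every $g\ge0$,*
$$\big|a_n^{-1}\Gamma(a_ng)-G(g)\big|\le\eta_n(1+\mathbb Eg).$$

The proof is in Appendix B.

Let $g^*$ maximize $F(g)-g$ pointwise. In the nonlattice case,
$$g^*=\varphi_v(Z)^{1+\rho}.\tag{6}$$
In the lattice case put
$$\tau=\log\frac{\ell\,\varphi_v(Z)}{1-e^{-\ell}},\qquad \omega=\frac{\tau-L}{\ell}\bmod1\ \in[0,1).$$
The right derivative of $F$ at $g$ is $e^{\tau-x}$, where $x$ is the first point of $L+\ell\mathbb Z$ above $\alpha\log g$. Hence we can take
$$g^*=e^{(1+\rho)(\tau-\ell\omega)}.\tag{7}$$
At this point the left and right derivatives of $F$ are $e^{\ell\omega}$ and $e^{-\ell(1-\omega)}$.

In both cases $g^*$ is bounded, and $G(g^*)$ stays between two positive constants. Lemma 3 and Jensen's inequality show that $\Gamma(a_ng)\ge0$ implies $\mathbb Eg\le C$ for large $n$. Consequently,
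$$\frac{\epsilon_K}{\epsilon^*}=\frac{\sup\{G(g):\ \operatorname{rank}g\le K,\ \mathbb Eg\le C\}}{G(g^*)}+o(1)\tag{8}$$
for every sufficiently large constant $C$.

## IV. The lower bound – High level description

Only good products are useful in a mixture. A good product has spent at most $\kappa$ nats per letter on departing from $S$. This limits how far it can reduce the fluctuations of the type of $B^n$.

Each of the three cases asks for fluctuations that such products cannot supply.

- In the singular case, the optimal measure confines $T$ to a window of constant width. A good product spreads $T$ over a width of order $\sqrt n$.
- In the nonlattice case, the type is asymptotically Gaussian under the optimal measure, with a reduced covariance. Almost every component must have a covariance at least as small, and this yields the variable $U$ in (3).
- In the lattice case, the optimal density (7) has jumps. A mixture of good products is too smooth to reproduce them.

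## V. The lower bound – Details

### A. Singular channels

We prove (c), which implies (a) in this case. Here $T=\sum_if(B_i)$.

The Berry–Esseen theorem gives two estimates. First, if a sum of $n$ independent, uniformly bounded variables has variance at least $cn$, then every unit interval has probability at most $C/\sqrt n$. Second, there is a constant $A$ such that
$$\Pr[T\in[t-A,t]]\ge c/\sqrt n\qquad\text{for }|t|\le\sqrt n.$$

The pointwise maximizer in (4) is $h^*=e^{(1+\rho)T}\mathbf 1\{T<0\}$. The two estimates give
$$\Gamma(h^*)=\mathbb E\big[e^{\rho T}(1-e^T);\,T<0\big]=\Theta(n^{-1/2}).\tag{9}$$
For the constant function $h=\lambda a_n$, the second estimate at $t=\alpha\log h$ gives $\Gamma(h)\ge a_n(c\lambda^s-\lambda)$. Taking $\lambda$ small shows that rank one achieves $ca_n$.

Now let $\nu=hS^n$ have rank at most $e^{\kappa n}$ and mass $w$, where $\kappa<H(f(B))$. By Lemma 1(3), $T$ has variance at least $cn$ under each good component. Together with Lemma 1(1), this gives
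$$\nu\big(\{j\le T<j+1\}\setminus N\big)\le Cw/\sqrt n\qquad(j\in\mathbb Z).$$
Also $S^n(j\le T<j+1)\le C/\sqrt n$. On $N$ we use $\min(e^{\rho T},he^{-T})\le h^s$ and Hölder's inequality. Therefore
$$\Gamma(h)\le\frac C{\sqrt n}\sum_{j\in\mathbb Z}\min(e^{\rho j},we^{-j})+w^sS^n(N)^\alpha-w\le\frac{Cw^s}{\sqrt n}-w\le Ca_n.$$
Dividing by (9) proves (c). ∎

### B. Nonsingular channels: removing the bad components

Let $g$ have rank at most $e^{\kappa n}$, with $\mathbb Eg\le C$. Write $g=g'+g''$, where $g'$ collects the $\kappa$-good components. By (5), Hölder's inequality and Lemma 1(1),
$$G(g)-G(g')\le C\,\mathbb E(g'')^s\le C\big(\mathbb E[g'';N^c]\big)^s+C\,S^n(N)^\alpha=o(1).\tag{10}$$

Suppose that (a) fails for some $\kappa<\kappa^*$. By (8) and (10), along a subsequence there are functions $g_n$ of bounded mean such that $\nu_n=g_nS^n$ consists only of $\kappa$-good products and
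$$G(g^*)-G(g_n)\to0.\tag{11}$$
We derive a contradiction in each nonsingular case, passing to further subsequences as needed.

### C. Nonlattice channels

**Step 1: Convergence to the optimizer.** The difference in (11) equals $\mathbb E[g^*\Phi(g_n/g^*)]$, where
$$\Phi(x)=x-x^s/s+1/\rho.$$
This function is convex and nonnegative, and it vanishes only at $1$. Thus $|x-1|\le\delta+C_\delta\Phi(x)$ for every $\delta>0$. It follows that $\mathbb E|g_n-g^*|\to0$.

Let $\xi=\sqrt n\,(\operatorname{type}(B^n)-S)$, so that $Z=\langle f,\xi\rangle$. By (6), $g^*$ is proportional to $e^{-Z^2/(2\Delta)}$. The CLT under $S^n$ now shows that the law of $\xi$ under $\nu_n$ converges to $w^*N(0,\Sigma^*)$. Here $w^*>0$, and for every $u\in\mathbb R^{\mathcal B}$,
$$u^T\Sigma^*u=\operatorname{Var}u(B)-\frac{\operatorname{Cov}(u(B),f(B))^2}{\sigma^2+\Delta}.\tag{12}$$

**Step 2: Covariances of the components.** Under a product $p$, the vector $\xi$ has some mean $m_p$ and has covariance $\Sigma(\mu_p)$, where
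$$u^T\Sigma(\mu)u=\int\operatorname{Var}_q(u)\,d\mu(q).$$
The mixture weights of $\nu_n$ define a finite measure $\Pi_n$ on the pairs $(m_p,\mu_p)$. The covariances are bounded, and $\xi$ is tight under $\nu_n$. By Chebyshev's inequality, the measures $\Pi_n$ are tight.

Let $\Pi$ be a limit point. By Lemma 1(2), $\Pi$ is carried by $\mathbb R^{\mathcal B}\times\mathcal M_\kappa$. The uniform CLT gives
$$w^*N(0,\Sigma^*)=\int N(m,\Sigma(\mu))\,d\Pi(m,\mu).$$
Comparing moment generating functions at $tu$ yields
$$\int\exp\Big(t\langle u,m\rangle+\tfrac12t^2u^T(\Sigma(\mu)-\Sigma^*)u\Big)\,d\Pi=w^*.$$
Let $t\to\infty$. By Fatou's lemma, $u^T\Sigma(\mu)u\le u^T\Sigma^*u$ for $\Pi$-almost every $(m,\mu)$. Applying this to all rational $u$, we obtain some $\mu\in\mathcal M_\kappa$ with $\Sigma(\mu)\preceq\Sigma^*$.

**Step 3: An unbiased reconstruction.** Draw $q\sim\mu$, and then $B\sim q$. By (12), the law of total variance and $\mathbb Ef(B)=0$,
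$$\big(\mathbb E[u(B)f(B)]\big)^2\le(\sigma^2+\Delta)\,\mathbb E\big[\mathbb E[u(B)|q]^2\big]\qquad\text{for all }u.$$
Hence the map $\mathbb E[u(B)|q]\mapsto\mathbb E[u(B)f(B)]$ is a well-defined linear functional on a subspace of $L^2(\mu)$. Its squared norm is at most $\sigma^2+\Delta$.

Let $U=U(q)$ be its Riesz representative. Then $\mathbb E[Uu(B)]=\mathbb E[f(B)u(B)]$ for every $u$, which means $\mathbb E[U|B]=f(B)$. Moreover,
$$\mathbb E(U-f(B))^2=\mathbb EU^2-\sigma^2\le\Delta,\qquad I(B;U)\le I(B;q)\le\kappa.$$
This contradicts $\kappa<\kappa^*$. ∎

### D. Lattice channels

Regard $\omega$ as a point of the circle $\mathbb R/\mathbb Z$. The derivatives computed after (7), together with concavity, give
$$F(g^*)-g^*-\big(F(g)-g\big)\ge c\,\operatorname{dist}(\omega,\mathbb Z)\,|g-g^*|.\tag{13}$$

Choose a smooth function $\chi\ge0$ with compact support in $(0,\infty)$. Require it to be positive on an interval $[x_1,x_2]$ with $x_2^2-x_1^2>2v\ell$. Let $\theta$ be a weak limit of the laws of $\omega$ under $\chi(Z)\nu_n$, and put $\hat\theta(j)=\int e^{2\pi ij\omega}d\theta$. We estimate these coefficients in two incompatible ways.

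**Step 1: Optimality forces a jump.** Under $S^n$, the variables $Z$ and $L\bmod\ell$ are asymptotically independent. To see this, consider $\mathbb E e^{iuZ+2\pi ijL/\ell}$ for an integer $j$. If $e^{2\pi ijd(b)/\ell}$ is constant in $b$, this expectation factors exactly. Otherwise it tends to zero for every $u$, including $u=0$.

Let $\theta_0$ be a weak limit of the laws of $\omega$ under $\chi(Z)e^{(1+\rho)\tau}S^n$. Write $\tau=\tau(Z)$. By asymptotic independence, $\theta_0$ is the convolution of a probability measure on the circle with the image of
$$\chi(x)\,e^{(1+\rho)\tau(x)}\varphi_{\sigma^2}(x)\,dx$$
under $x\mapsto\tau(x)/\ell\bmod1$. On the support of $\chi$ this map has nonzero derivative, and $[x_1,x_2]$ is mapped onto the whole circle. So $\theta_0$ has a smooth, strictly positive density.

By (7), (11) and (13), the measure $\theta$ agrees with $e^{-(1+\rho)\ell\omega}\theta_0$ away from the point $0$. This density is smooth except for one nonzero jump at $0$. Integration by parts gives
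$$\hat\theta(j)=\theta(\{0\})+\frac{iA}{j}+O(j^{-2})\qquad\text{for some real }A\ne0.\tag{14}$$

**Step 2: Good products force faster decay.** Let $j$ be a large prime. Then $j(d(b)-d(b'))\notin\ell\mathbb Z$ whenever $d(b)-d(b')\notin\ell\mathbb Z$.

Apply Lemma 1(3) with $e=(f,\,d\bmod\ell)$. For a good product $p$ and the resulting letters $b,b'$,
$$\big|\mathbb E_p\,e^{iuZ-2\pi ijL/\ell}\big|\le\exp\big(-cn(1-\cos\vartheta)\big),$$
$$\vartheta=\frac{u(f(b)-f(b'))}{\sqrt n}-\frac{2\pi j(d(b)-d(b'))}{\ell}.$$
This follows by applying $|\phi|\le e^{-(1-|\phi|^2)/2}$ to each factor $\phi$ of the characteristic function.

If the two offsets differ modulo $\ell$, the bound tends to zero. If they agree, then $f(b)\ne f(b')$. In both cases its upper limit is at most $e^{-cu^2}$, uniformly over good products, with $c$ independent of $j$.

Put $k_j(x)=\chi(x)e^{-i\pi jx^2/(v\ell)}$. Up to a constant of modulus one,
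$$\chi(Z)e^{2\pi ij\omega}=k_j(Z)\,e^{-2\pi ijL/\ell}.$$
The Fourier transform $\hat k_j$ is integrable. Fourier inversion and Fatou's lemma therefore give
$$|\hat\theta(j)|\le C\int|\hat k_j(u)|\,e^{-cu^2}\,du.$$
We always have $|\hat k_j|\le C$. If $|u|$ is at most a small constant times $j$, the phase in the integral defining $\hat k_j(u)$ has derivative of order $j$ on the support of $\chi$. Two integrations by parts then give $|\hat k_j(u)|\le Cj^{-2}$.

Hence $\hat\theta(j)=O(j^{-2})$ along the primes. This contradicts (14) and completes the proof of (a). ∎

### E. Subexponential rank

We prove (d). Apply (10) with $\kappa_n=n^{-1}\log K\to0$, so that only good components remain. The set $\mathcal M_0$ contains only the point mass at $S$. By Lemma 1(2), the variance of $Z$ tends to $\sigma^2$ uniformly over the good components.

Put $A=\varphi_{v+\sigma^2}(0)$ and $w=\mathbb Eg$. Whatever the means of the components, the CLT gives
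$$\mathbb E[g\varphi_v(Z)]\le w(A+o(1)),\qquad \mathbb E\varphi_v(Z)\to A.$$
By Hölder's inequality,
$$G(g)\le\frac1s\big(\mathbb E[g\varphi_v(Z)]\big)^s\big(\mathbb E\varphi_v(Z)\big)^\alpha-w\le\frac{Aw^s}s-w+o(1)\le\frac{A^{1+\rho}}\rho+o(1).$$
The constant function $g=A^{1+\rho}$, which corresponds to an i.i.d. output distribution, attains this limit. On the other hand,
$$G(g^*)=\frac1\rho\,\mathbb E\varphi_v(Z)^{1+\rho}\to\frac{(2\pi v)^{-(1+\rho)/2}}{\rho\sqrt{1+\sigma^2/\Delta}}.$$
Now (8) gives the stated ratio. It is less than $1$ by Bernoulli's inequality. ∎

## VI. Mixtures that attain the minimax-converse

We prove (b).

### A. Singular and lattice channels

Let $e=f$ in the singular case and $e=(f,\,d\bmod\ell)$ in the lattice case. The optimizer, $h^*$ or $g^*$, depends only on the sequence $(e(B_1),\dots,e(B_n))$.

Set the optimizer to zero unless the type of this sequence is within $n^{-1/3}$ of the law of $e(B)$. There remain $e^{n(H(e(B))+o(1))}$ sequences. Conditioned on any one of them, $S^n$ is a product. The truncated optimizer therefore has rank at most $e^{n(\kappa^*+o(1))}$.

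The discarded set has probability at most $Ce^{-cn^{1/3}}$, and the pointwise optimal value is bounded. The relative loss tends to zero, by (9) in the singular case and by (8) in the lattice case.

### B. Nonlattice channels

Choose $U$ as in (3) and a number $\kappa'$ with $I(B;U)<\kappa'<\kappa$. By adding independent centered noise to $U$, we may assume that $\mathbb E(U-f(B))^2=\Delta$. Let $(U_i,B_i)$ be independent copies of $(U,B)$. Fix $\delta>0$, and put
$$w(u^n)=\varphi_\delta\Big(n^{-1/2}\sum_iu_i\Big),\qquad \Xi(u^n,\mathbf b)=\prod_i\frac{P_{B|U}(b_i|u_i)}{S(b_i)}.$$
Draw $K$ independent sequences $u^n(k)$ from $P_U^n$, and define
$$\tilde g(\mathbf b)=\frac1K\sum_{k=1}^Kw(u^n(k))\,\Xi(u^n(k),\mathbf b).$$
This function has rank at most $K$. Its mean over the random choice is $\mathbb E[w(U^n)|B^n=\mathbf b]$.

Because $\mathbb E[U|B]=f(B)$, the conditional mean of $n^{-1/2}\sum_iU_i$ is exactly $Z$. Apply the CLT separately to the positions in each class. It shows that the mean of $\tilde g$ is $\varphi_{\Delta+\delta}(Z)+o(1)$ in $L^1(S^n)$.

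Split each summand of $\tilde g$ according to whether $\Xi\le e^{n\kappa'}$. The average of the first parts has variance at most $\|w\|_\infty^2e^{n\kappa'}/K\to0$ at every $\mathbf b$. The average of the second parts has expected $L^1(S^n)$ norm at most
$$\|w\|_\infty\Pr\big[\log\Xi(U^n,B^n)>n\kappa'\big],$$
which tends to zero by the law of large numbers. So some choice of the sequences satisfies $\mathbb E|\tilde g-\varphi_{\Delta+\delta}(Z)|\to0$.

By (6), $g^*=c_0\varphi_\Delta(Z)$ for a constant $c_0$. Take $g=c_0\tilde g$ in (8) and use (5). Letting first $n\to\infty$ and then $\delta\to0$ proves (b). ∎

## VII. Summary

For symmetric DMCs with $\sigma>0$, at fixed rates strictly between $R_\infty$ and capacity, we found the exact exponent of the number of products needed to attain the minimax-converse within a factor $1+o(1)$. The exponent is positive. The type weights of [1] therefore cannot be replaced by a mixture of subexponentially many products without losing a constant factor, or a power of $n$ for singular channels.

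The result concerns the form of the output distribution. It does not limit the time needed to compute the bound. We have not determined the threshold for asymmetric channels.

## Appendix A. Proof of Lemma 1

**Part 1.** Let $N_0$ be the set of sequences whose type differs from $S$ by more than $n^{-1/4}/2$ in some coordinate. Hoeffding's inequality gives $S^n(N_0)\le Ce^{-c\sqrt n}$. If $p$ violates the first condition of Definition 1, Chebyshev's inequality gives $p(N_0^c)\le C/\sqrt n$.

If $p$ violates the second condition, let
$$N_p=\Big\{\log\frac p{S^n}>n\kappa+\tfrac12n^{3/4}\Big\}.$$
Markov's inequality gives $S^n(N_p)\le e^{-n\kappa-n^{3/4}/2}$. Under $p$, the log-likelihood ratio has mean greater than $n\kappa+n^{3/4}$. Its variance is at most $Cn$, since $\sum_bq(b)\log^2(q(b)/S(b))$ is bounded on the simplex. Hence $p(N_p^c)\le C/\sqrt n$.

Take $N$ to be the union of $N_0$ and the at most $e^{\kappa n}$ sets $N_p$.

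**Part 2.** Both $q$ and $D(q\|S)$ are continuous on the compact simplex. The two conditions of Definition 1 therefore pass to weak limits.

**Part 3.** Suppose that the claim fails. By compactness and Part 2, there is $\mu\in\mathcal M_\kappa$ with $\int q(b)q(b')\,d\mu=0$ whenever $e(b)\ne e(b')$. Then $e(B)$ is a function of $q$. This gives $\kappa\ge I(q;B)\ge H(e(B))$, a contradiction. ∎

## Appendix B. Proof of Lemma 3

We use the classical local limit theorems. Let $T'$ be a sum of $m$ i.i.d. finite-valued variables of variance $v_0>0$. If the summands are nonlattice, then for each $a>0$, uniformly in $x$,
$$\sqrt m\,\Pr[x<T'\le x+a]=a\,\varphi_{v_0}\Big(\frac{x-\mathbb ET'}{\sqrt m}\Big)+o(1)$$
(Stone [13]). If they have maximal span $\ell$, the same formula holds for $\Pr[T'=x]$, with $a=\ell$ and $x$ in the supporting coset [14, §XV.5].

Let $\psi(x)=\min(e^{\rho x},e^{-x})$, so that $\int\psi=1/s$. With $t=\alpha\log(a_ng)$,
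$$a_n^{-1}\,\mathbb E\big[\min(e^{\rho T},a_nge^{-T})\,\big|\,B^n\big]=g^s\sqrt n\;\mathbb E[\psi(T-t)\,|\,B^n].\tag{15}$$

Let $\mathcal A$ be the set of sequences whose type is within $n^{-1/3}$ of $S$. Condition on a sequence in $\mathcal A$, and let $m=\lfloor n\min_bS(b)/2\rfloor$. Write $T=T'+T''$, where $T'$ consists of $m$ blocks, each containing one summand from every class. These blocks are i.i.d. They are nonlattice, or have maximal span $\ell$, according to the case in Definition 2.

The function $\psi$ is continuous and decays exponentially, so the local limit theorem applies to $\psi(T'-x)$, uniformly in $x$. Put $x=t-T''$ and average over $T''$ with the uniform CLT. The conditional mean of $T$ is $\sqrt nZ$, and its conditional variance is $n(v+o(1))$. We obtain, uniformly in $t$ and over $\mathcal A$,
$$\sqrt n\;\mathbb E[\psi(T-t)|B^n]=\varphi_v(Z-t/\sqrt n)\,\Psi+o(1).\tag{16}$$
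Here $\Psi=1/s$ in the nonlattice case, and
$$\Psi=\ell\sum_{k\in\mathbb Z}\psi\Big(\sum_id(B_i)+k\ell-t\Big)$$
in the lattice case. In both cases $\Psi$ is bounded and $F(g)=g^s\varphi_v(Z)\Psi$.

If $1/n\le g\le n$, then $t=O(\log n)$. By (16), the expression (15) differs from $F(g)$ by $o(1)g^s$ on $\mathcal A$.

For the other values of $g$, both quantities are at most $Cg^s\le C(n^{-s}+n^{-\alpha}g)$ on $\mathcal A$.

Outside $\mathcal A$, both are at most $C\sqrt n\,g^s$. Hölder's inequality bounds the resulting error by $C\sqrt n\,(\mathbb Eg)^sS^n(\mathcal A^c)^\alpha$, and $S^n(\mathcal A^c)\le Ce^{-cn^{1/3}}$.

Adding the three errors proves the lemma. ∎
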